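# A Short Proof of the Beresnev–Suslov Upper Bound in a Model of Market Competition

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two companies in turn choose the products to put on a market, and the second breaks ties against the first. Beresnev and Suslov bounded the profit of the first company by means of a single-level facility location problem. We give a short direct proof of this bound. As in their model, each consumer ranks the products admissible for him above all others; an example shows that the bound needs this condition. Instead of analyzing the response that is worst for the first company, we take an optimal response that is maximal under inclusion. The bound then follows from one estimate for the profit of the second company.

**Key words:** Stackelberg game, competitive facility location, bilevel programming, noncooperative follower, upper bound

## INTRODUCTION

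In the game that goes back to Stackelberg [1], a leader commits to a decision and a follower answers it in its own interest. Beresnev and Suslov [2] used this game to describe two companies that select products and prices from a finite list, pay a fixed cost for each selection, and sell to consumers with known preferences. The follower is *noncooperative*: among its optimal responses it takes one that is worst for the leader. Theorem 1 of [2] bounds the leader's profit from above in terms of an ordinary facility location problem.

Competitive location with fixed costs was considered by Dobson and Karmarkar [3]. The bounding method is due to Beresnev [4] and was extended in [2] to general profits. Related bounds were later used in approximate algorithms [5] and in branch-and-bound algorithms [6, 7], and a family of valid inequalities was introduced in [8]. The underlying principle, that the follower must have no improving move, is studied for general mixed integer bilevel programs in [9].

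The proof in [2] argues by contradiction about the noncooperative response. It builds a second Boolean solution from three auxiliary sets, shows that this solution is also optimal for the follower, and compares the leader's profits at the two solutions. A second lemma, proved by cases, turns the outcome into an inequality.

In this article we prove the same bound in the same model, where admissible products are ranked first, without examining the noncooperative response. A minimum does not exceed any of its terms, so we may evaluate the leader's profit at whichever optimal response we like. We take one that is maximal under inclusion. Every additional product then strictly lowers the follower's profit, and this gives the strict inequalities on which the bound is built. The second optimal solution, its auxiliary sets, the comparison of the leader's profits, and the second lemma are no longer needed. The one remaining lemma involves neither optimality nor the leader's objective.

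The test of adding one product, and the expression estimating its effect, come from [2, 4] and are part of the definition of the bound. Choosing a maximal optimizer is a standard device. Our contribution is its use here and the resulting shorter argument. We know of no earlier proof along these lines, although our detailed comparison is with [2] only: for [4–9] we rely on abstracts and recollection.

Section 1 states the model. Section 2 defines the bound and proves it, using no outside results. Section 3 gives two small examples.

## 1. THE MATHEMATICAL MODEL

Let $I=I_L\cup I_F$ be the set of product types and $J$ the set of consumers, both finite and nonempty. The leader can offer a type $i\in I_L$ at the fixed cost $f_i$, and the follower can offer a type $i\in I_F$ at the fixed cost $g_i$. The sets $I_L$ and $I_F$ may overlap. Selling type $i$ to consumer $j$ earns $p_{ij}$.

Consumer $j$ ranks the types by a linear order $\succ_j$ on $I$, and $i\succeq_j k$ means that $i\succ_j k$ or $i=k$. The types in $A_j=\{i\in I\mid p_{ij}>0\}$ are *admissible* for $j$, and

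$$i\succ_j k\quad\text{whenever } i\in A_j,\ k\notin A_j. \tag{A}$$

Condition (A) is the formal version of the assumption, made in words in [2], that a consumer is served whenever an admissible type is available. Accordingly, the example in [2] ranks only the admissible types. Without (A) the bound is false (see Example 2).

The leader's solution $X=((x_i),(x_{ij}))$ and the follower's solution $Z=((z_i),(z_{ij}))$ consist of Boolean variables. We require $x_i=0$ for $i\notin I_L$ and $z_i=0$ for $i\notin I_F$, which is expressed in [2] by infinite fixed costs. A solution $X$ is *feasible* if

$$x_i+\sum_{k\mid i\succ_j k}x_{kj}\le 1,\qquad x_{ij}\le x_i,\qquad i\in I,\ j\in J. \tag{1}$$

For a feasible $X$, let $O(X)$ be the set of optimal solutions to the follower's problem

$$\max_Z\Big\{-\sum_{i\in I_F}g_iz_i+\sum_{j\in J}\sum_{i\in I}p_{ij}z_{ij}\Big\}, \tag{2}$$

$$x_i+z_i+\sum_{k\mid i\succ_j k}z_{kj}\le 1,\qquad z_{ij}\le z_i,\qquad i\in I,\ j\in J. \tag{3}$$

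The leader's problem, numbered (1′), (2)–(9) in [2], is to find

$$L^*=\max_{X\text{ feasible}}\ \min_{Z\in O(X)}L(X,Z), \tag{4}$$

where

$$L(X,Z)=-\sum_{i\in I_L}f_ix_i+\sum_{j\in J}\Big(\sum_{i\in I}p_{ij}x_{ij}\Big)\Big(1-\sum_{i\in I}z_{ij}\Big).$$

Let us read these formulas in terms of sets. Fix a feasible $X$, put $P=\{i\mid x_i=1\}$ and $Q=\{i\mid z_i=1\}$, and call $P\cup Q$ the *market*. Consumer $j$ *buys* $i$ if $i$ is his best admissible type on the market. By (A), this is the same as saying that $i$ is his best type on the market and $p_{ij}>0$. In that case he *pays* $p_{ij}$ to the company offering $i$. All other payments are zero.

Constraints (3) say exactly that $P\cap Q=\emptyset$ and that $z_{kj}=1$ is allowed only if $k\in Q$ and $k$ is the best type on the market for $j$. Hence, for a given $Q\subseteq I_F\setminus P$, the objective (2) is maximized by putting $z_{kj}=1$ precisely when $j$ buys $k\in Q$. Denote this solution by $Z(Q)$ and its value by

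$$F(Q)=(\text{total payment to the follower})-\sum_{k\in Q}g_k .$$

Thus $Z(Q)\in O(X)$ whenever $Q$ maximizes $F$ over the subsets of $I_F\setminus P$.

Likewise, (1) allows $x_{ij}=1$ only if $i$ is the best type in $P$ for $j$. If the term of $L(X,Z(Q))$ corresponding to $j$ is positive, then it equals $p_{ij}$ for this $i$, and $j$ buys nothing from $Q$; so $j$ buys $i$. Therefore,

$$L(X,Z(Q))\le(\text{total payment to the leader})-\sum_{i\in P}f_i . \tag{5}$$

## 2. THE UPPER BOUND FOR THE OPTIMAL VALUE OF (1)–(4)

We first recall the sets $I_j$ of [2]. Fix $j\in J$. For $i\in A_j\cap I_L$, put

$$N(i)=\{k\in A_j\mid k\succ_j i\},\qquad J(i)=\{s\in J\mid i\succeq_s l\ \text{ for all } l\in A_s\setminus N(i)\}.$$

The relation in $J(i)$ is nonstrict, in agreement with the observation in [2] that $j\in J(i)$. For $k\in N(i)\cap I_F$ and $s\in J$, put

$$J(k,i)=\{s\in J(i)\mid k\succ_s i\},$$

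$$e_s(k,i)=\max\big(\{0\}\cup\{p_{ls}-p_{ks}\mid l\in I_F\setminus N(i),\ k\succ_s l\succ_s i\}\big).$$

The set $I_j$ consists of all $i\in A_j\cap I_L$ such that

$$g_k>\sum_{s\in J(k,i)}p_{ks}-\sum_{s\notin J(i)}e_s(k,i)\qquad\text{for all } k\in N(i)\cap I_F. \tag{6}$$

With $X$ and $P$ fixed as above, call a set $Q\subseteq I_F\setminus P$ *saturated* if $F(Q\cup\{k\})<F(Q)$ for all $k\in I_F\setminus(P\cup Q)$.

**Lemma 1.** *Assume (A). If $Q$ is saturated and consumer $j$ buys $i\in P$ on the market $P\cup Q$, then $i\in I_j$.*

*Proof.* Since $j$ buys $i$, we have $i\in A_j\cap I_L$, and the market contains $i$ but no type of $N(i)$. Hence,

$$\text{if a consumer } s \text{ buys } l\in Q,\ \text{ then }\ l\in(A_s\cap I_F)\setminus N(i)\ \text{ and }\ l\succ_s i. \tag{7}$$

Add any $k\in N(i)\cap I_F$ to $Q$, and compare the payments to the follower before and after.

A consumer $s\in J(i)$ paid the follower nothing before, by (7). If $k\succ_s i$ and $p_{ks}>0$, then he now buys $k$, because his other admissible types on the market lie in $A_s\setminus N(i)$ and so are no better than $i$. As payments are nonnegative, the total received from $J(i)$ grows by at least $\sum_{s\in J(k,i)}p_{ks}$.

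A consumer $s\notin J(i)$ can pay less than before only by switching from some $l\in Q$ to $k$. Then $k\succ_s l$, and by (7) the loss $p_{ls}-p_{ks}$ is at most $e_s(k,i)$.

Since $Q$ is saturated,

$$0>F(Q\cup\{k\})-F(Q)\ge-g_k+\sum_{s\in J(k,i)}p_{ks}-\sum_{s\notin J(i)}e_s(k,i),$$

which is (6). □

Let $p_j=\max_{i\in I_j}p_{ij}$, with $p_j=0$ for empty $I_j$. Let $h_{ij}=0$ for $i\in I_j$ and $h_{ij}=1$ otherwise. For the zero vector $(x_i)$, the empty minimum $\min_{i\mid x_i=1}p_jh_{ij}$ is understood to be $p_j$.

**Theorem 1** (Beresnev and Suslov [2]). *In the model (1)–(4) with preferences satisfying (A), we have $L^*\le UB$, where*

$$UB=\sum_{j\in J}p_j-\min_{(x_i)}\Big\{\sum_{i\in I_L}f_ix_i+\sum_{j\in J}\min_{i\mid x_i=1}p_jh_{ij}\Big\}$$

*and $(x_i)$ ranges over the Boolean vectors vanishing outside $I_L$.*

*Proof.* Given a feasible $X$, choose a maximizer $Q$ of $F$ that is maximal under inclusion. Then $Z(Q)\in O(X)$ and $Q$ is saturated. By Lemma 1, consumer $j$ pays the leader at most $p_j$, and pays it nothing unless $P\cap I_j\neq\emptyset$. So (5) gives

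$$
\begin{aligned}
\min_{Z\in O(X)}L(X,Z)\le L(X,Z(Q))&\le\sum_{j\mid P\cap I_j\ne\emptyset}p_j-\sum_{i\in P}f_i\\
&=\sum_{j\in J}p_j-\Big\{\sum_{i\in P}f_i+\sum_{j\in J}\min_{i\in P}p_jh_{ij}\Big\}\le UB.\qquad\square
\end{aligned}
$$

Optimality of $Q$ enters this chain only in the first inequality; the rest holds for every saturated $Q$. Thus $UB$ also bounds the leader's profit against a follower that starts from any set and merely keeps adding types as long as some addition does not lower its profit.

## 3. NUMERICAL EXAMPLES

The examples are not needed for the proof. The first shows that the response we chose need not be the noncooperative one, and that an arbitrary optimal response would not do.

**Example 1.** Let $I_L=\{1\}$, $I_F=\{2,3\}$, $J=\{1,2,3\}$, $f_1=1$, $g_2=3$, and $g_3=4$. The admissible types, listed from best to worst, are

$$A_1=\{2,3,1\},\qquad A_2=\{2,1\},\qquad A_3=\{3,1\},$$

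and inadmissible types are ranked last. Let $p_{ij}=j$ for $i\in A_j$ and $p_{ij}=0$ otherwise.

For $j=1$ and $k=2$, condition (6) reads $3>3$ and fails. For $j=2$ and $j=3$, it reads $3>2$ and $4>3$. Hence $I_1=\emptyset$, $I_2=I_3=\{1\}$, and $UB=4$.

Let the leader take $x_1=1$ and $x_{1j}=1$ for all $j$. The profits are as follows:

| $Q$ | $\emptyset$ | $\{2\}$ | $\{3\}$ | $\{2,3\}$ |
|---|---|---|---|---|
| $F(Q)$ | $0$ | $0$ | $0$ | $-1$ |
| $L(X,Z(Q))$ | $5$ | $2$ | $1$ | $-1$ |

The noncooperative response is $\{3\}$, but the proof can equally use the maximal optimal response $\{2\}$. The optimal response $\emptyset$ is not maximal, and it leaves the leader more than $UB$.

The second example shows that (A) cannot be dropped from Theorem 1.

**Example 2.** Let $I_L=\{1,2\}$, $I_F=\{3\}$, $J=\{1,2\}$, $f_1=f_2=0$, $g_3=2$, and

$$3\succ_1 1\succ_1 2,\qquad 2\succ_2 3\succ_2 1.$$

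Let $p_{1,1}=p_{3,1}=p_{3,2}=1$, and let all other $p_{ij}$ be zero. Consumer 2 ranks the inadmissible type 2 first, so (A) fails.

We have $I_2=\emptyset$, since $A_2\cap I_L=\emptyset$. For $j=i=1$, we find $N(1)=\{3\}$ and $J(1)=J(3,1)=J$, so (6) reads $2>2$. Hence $I_1=\emptyset$ as well, and $UB=0$.

Now let the leader offer both of its types, with $x_{1,1}=1$ and all other $x_{ij}=0$. Then (3) forces $z_{3,2}=0$, so offering type 3 gives the follower at most $-1$. Its only optimal response is to offer nothing, and therefore $L^*\ge1>UB$.
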